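# The Mean-Variance Region of Inter-delivery Times over Observed I.I.D. Fading Channels, up to a Small Stretch and Logarithmic Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point can raise its throughput by waiting for good channel states, but waiting makes deliveries irregular. We study this trade-off for $N$ heterogeneous clients sharing $K$ channels. The fading is independent across clients and slots, and is observed before each decision.

We give a one-parameter family of inequalities that the steady-state inter-delivery distributions of every policy satisfy. Conversely, any distributions that satisfy it and have third moments at most $M^3$ are attained by a randomized priority policy, after stretching time by $1+\delta$ and up to a root-mean-square error of $O(p_*^{-1}\delta^{-8}\log M)$ slots per client. Here $p_*$ is a lower bound on the positive success probabilities. This determines the mean-variance region to the same accuracy.

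Two cases have closed forms. For ON-OFF links whose ON probabilities are $o(1/\log M)$, we find the least normalized average variance as a function of the load, provided no client's demand is too large for its link. On one channel it is up to $\pi^2/3$ times the prediction of Whittle's relaxation. For Rayleigh fading on one channel with a common average SNR, we find the largest throughput at standard deviation $\sigma$, for $\log^2N\le\sigma=o(N)$. Asymptotically Gaussian inter-delivery times attain it.

## I. Introduction

Sensor traffic needs both high throughput and regular service. Singh, Guo and Kumar [1] asked for the whole Pareto frontier between the means and variances of the inter-delivery times of $N$ clients on $K$ fading channels. They represented fading by a fixed success probability and replaced the variance by a surrogate reward. They then used Whittle's relaxation [2], which limits only the average number of transmissions.

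We study the frontier itself, and let the scheduler see the channel states. Two clients that are nearly due may then have good states in the same slot, and one opportunity is lost. An average constraint does not account for this loss.

Our contributions, all for fading that is independent across clients and slots, are as follows.

- We give a relaxation that accounts for the loss. It constrains the entire joint law of a client's inter-delivery time and its channel state at delivery. Every steady-state policy obeys it exactly (Theorem 2).
- We show that the relaxation is achievable up to a stretch $1+\delta$ and a logarithmic additive error (Theorem 1). This gives the mean-variance region to that accuracy (Theorem 3). All clients may differ, and $N$ and $K$ are arbitrary.
- We solve it for rarely available ON-OFF links, for one natural weighting of the variances (Theorem 4). For identical clients this gives the whole symmetric frontier, asymptotically.
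- We solve it for Rayleigh fading with $K=1$ and a common average SNR $\Gamma$ (Theorem 5). For $\ln^2N\le\sigma=o(N)$, the best throughput at standard deviation $\sigma$ is
$$\ln\Big(1+\Gamma\big(\ln\sigma+\gamma+\tfrac12\ln\tfrac{2\pi}{e}+o(1)\big)\Big),$$
where $\gamma$ is Euler's constant.

The characterization is sharp when the standard deviations are much larger than the logarithmic error. The state-independent model of [1] is included, but there our results say only that logarithmic jitter is attainable strictly inside the capacity region.

## II. Related Works

The closest work on service regularity under observed fading is [3], [4]. Their policies keep the mean time since last service within a constant factor of a lower bound. That quantity is essentially $\mathbb ED^2/(2\mathbb ED)$ for an inter-delivery time $D$, so a constant factor does not determine a variance much smaller than $(\mathbb ED)^2$. The second-order framework of [5], [6] concerns a different quantity, the temporal variance of cumulative deliveries. The conflict between multiuser diversity [7] and short-term fairness or delay is studied in [8], [9]. We know of no earlier characterization of the achievable inter-delivery distributions.

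Our inequalities are a Poisson form of Border's conditions for auctions [10], [11]. Conditions of the same type describe throughput over ON-OFF links [12]. Those results assume independent bidders or links. Here a client's bid depends on its age, and the scheduler makes the ages dependent. Controlling that dependence is the main step of the proof.

We use Edmonds' theorem on polymatroids [13], and the device of thinning a selection probability to an exact target, as in [14]. Lemma 4 is modelled on an inequality of Carlen, Lieb and Loss [15], and its proof uses the entropy duality of [16]. The logistic profile underlying Theorem 4 for $K=1$ also occurs for Mallows permutations [17].

## III. System Model

Time is slotted, and every client always has a packet. In slot $t$, client $i$ has channel state $Z_i(t)$. These states are independent unit exponentials, and a smaller state is better. This is only a normalization, since a gain with distribution function $F_i$ can be written as $F_i^{-1}(e^{-Z_i(t)})$.

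The access point observes the states and transmits to at most $K$ clients. A transmission to client $i$ succeeds independently with probability $p_i(Z_i(t))$, and the outcome is known at the end of the slot. Each $p_i$ is nonincreasing and takes values in $\{0\}\cup[p_*,1]$, where $p_*>0$. Policies may be randomized and may use the whole past.

The age $s_i(t)$ equals $1$ in the slot after a delivery to client $i$, and otherwise increases by one. As in [1], policies are evaluated in steady state. This means that ages are finite, and that the joint law of the ages, states, decisions and outcomes in slot $t$ does not depend on $t$.

Let $(D_i,\zeta_i)$ have the law of $(s_i(t),Z_i(t))$ given a delivery to client $i$ in slot $t$. We call this its *delivery law*. It has a density $\nu_i(s,z)$ on $\{1,2,\dots\}\times(0,\infty)$. Put $S_i(s)=\mathbb P(D_i\ge s)$ and $m_i=\mathbb ED_i$.

Stationarity gives $\mathbb P(s_i=s)-\mathbb P(s_i=s+1)=\mathbb P(s_i=s,\text{ delivery to }i)$. Summing,
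$$\mathbb P(\text{delivery to }i)=\frac1{m_i},\qquad \mathbb P(s_i=s)=\frac{S_i(s)}{m_i}.\tag{1}$$

Below, $|A|$ is Lebesgue measure, $\|\cdot\|_q$ is the $L^q$ norm, and $C$ denotes absolute constants.

## IV. Formulation of the Relaxation

Define
$$g(\lambda)=\mathbb E\min\{K,\mathrm{Poisson}(\lambda)\},\qquad \Psi(w)=\sup_{\lambda\ge0}\,\big(g(\lambda)-w\lambda\big),\quad w\ge0 .$$
Since $g'(\lambda)=\mathbb P(\mathrm{Poisson}(\lambda)<K)$, the function $g$ is increasing and concave, and $g(\lambda)\le\lambda$. Hence
$$\Psi(w)=\int_0^\infty(g'(\lambda)-w)^+d\lambda,\qquad g(\lambda)=\min_{0\le w\le1}\big(\Psi(w)+w\lambda\big).\tag{2}$$
In particular $\Psi(0)=K$, and $\Psi(w)=0$ for $w\ge1$.

Splitting the Poisson variable into $K$ independent parts gives $g(\lambda)\ge K(1-e^{-\lambda/K})$. Therefore
$$\Psi(w)\ge K(1-w+w\ln w)\ge \tfrac K2(1-w)^2,\qquad 0\le w\le1.\tag{3}$$
The first inequality is an equality when $K=1$.

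Now let $\nu_i$ be any probability density with finite mean $m_i$ that vanishes where $p_i=0$. With the convention $0/0=0$, put
$$B_i(w)=\sum_{s\ge1}\int_0^\infty\Big(\frac{\nu_i(s,z)}{p_i(z)}-wS_i(s)\Big)^+dz .$$
Call the family $(\nu_1,\dots,\nu_N)$ **admissible** if
$$\boxed{\ \sum_{i=1}^N\frac{B_i(w)}{m_i}\le\Psi(w)\quad\text{for all }w\in[0,1].\ }\tag{4}$$
The inequality then also holds for $w>1$. At $w=0$ it is Whittle's constraint that at most $K$ transmissions are made on average.

We will also use (4) in the following form. For measurable sets $A_i(s)\subset(0,\infty)$,
$$\sum_i\frac1{m_i}\sum_s\int_{A_i(s)}\frac{\nu_i(s,z)}{p_i(z)}\,dz\le g(\Lambda),\qquad \Lambda=\sum_i\frac1{m_i}\sum_sS_i(s)\,|A_i(s)| .\tag{5}$$
Indeed, the left side is at most $\sum_iB_i(w)/m_i+w\Lambda$ for every $w$, and (2) applies.

## V. The Relaxation Is Nearly Achievable

Fix $\delta\in(0,1]$, $M\ge2$, and an admissible family with $\|D_i\|_3\le M$ for all $i$. Set
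$$\eta=\frac{\delta}{20},\qquad b=1+10\eta,\qquad h=\frac{p_*\eta^8}{20\ln M}.$$
We first smooth the target laws. We then build a policy under which each client follows its smoothed law exactly, on a clock that very rarely pauses.

For a real-valued $D>0$ such that $(D,\zeta)$ has a density, define $B$ as above, with an integral in place of the sum over $s$.

**Lemma 1.**

1. Replacing such a real-valued $D$ by $\lceil D\rceil$ does not increase $B(w)$.
2. Let $D_i'=\lceil(1+\delta)(D_i+\xi/h)\rceil$, where $\xi$ is an independent unit exponential. Use primes for the quantities associated with $(D_i',\zeta_i)$. Then $\mathbb P(D_i'=s)\le hS_i'(s)$ for all $s$, and
$$\sum_i\frac{B_i'(w)}{m_i'}\le\frac{\Psi(bw)}b,\qquad w\ge0.\tag{6}$$

*Proof.* After rounding, the density at $s$ is $\int_{s-1}^s\nu(t,z)\,dt$. The survival function at $s$ is at least $S(t)$ for every $t\in(s-1,s]$. The positive part of an integral is at most the integral of the positive part, which proves the first statement.

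For the second, drop the index $i$. The pair $(D+\xi/h,\zeta)$ has density and survival function
$$\tilde\nu(t,z)=\sum_{s\le t}he^{-h(t-s)}\nu(s,z),$$
$$\tilde S(t)=\int_0^\infty he^{-hv}\,\mathbb P(D\ge t-v)\,dv\ \ge\ (1-h)\sum_{s\le t}he^{-h(t-s)}S(s).$$
The inequality follows by integrating over $v\in[t-s,t-s+1)$ and using $1-e^{-h}\ge h(1-h)$. Taking positive parts and integrating over $t$ gives $\tilde B(w)\le B((1-h)w)$.

Multiplying time by $1+\delta$ changes $\tilde B(w)$ to $\tilde B((1+\delta)w)$. Since $(1+\delta)(1-h)\ge b$, the first statement gives $B'(w)\le B(bw)$. Also $m'\ge bm$, so (6) follows from (4).

Finally, the density of $D+\xi/h$ at $t$ is $h\,\mathbb P(D\le t<D+\xi/h)\le h\tilde S(t)$. Integrating over $((s-1)/(1+\delta),\,s/(1+\delta)]$ gives $\mathbb P(D'=s)\le hS'(s)$. ∎

Define the target transmission density
$$x_i(s,z)=\frac{\nu_i'(s,z)}{p_i(z)S_i'(s)}.$$
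By (6) at $w=1/b$, we may assume $x_i\le1/b$ everywhere. By Lemma 1, $\int x_i(s,z)\,dz\le h/p_*$.

Let $y_1=(1+\eta)/b$ and $y_{k+1}=y_k/(1+\eta)$, stopping at the first $n$ with $y_n\le\eta^2$. Since $\eta\le1/20$, we have $n\le\eta^{-2}$ and $y_1\le1-\eta$. The *class* of $(i,s,z)$ is the largest $k$ with $y_k\ge(1+\eta)x_i(s,z)$. For that $k$, put
$$u_i(s,z)=(1+\eta)\,x_i(s,z)/y_k\le1 .$$
Let $\lambda_{ik}(s)$ be the integral of $u_i(s,\cdot)$ over the values of $z$ in class $k$. Then
$$\lambda_i(s):=\sum_k\lambda_{ik}(s)\le\beta:=\frac{4h}{p_*\eta^2}=\frac{\eta^6}{5\ln M}.\tag{7}$$
Finally, set
$$\mu_k=\sum_i\sum_s\frac{S_i'(s)}{m_i'}\lambda_{ik}(s),\qquad \bar\mu_k=(1+\eta)\mu_k+K\eta^4 .$$

**Lemma 2.** There is a random ordering of the classes with the following property. Suppose the numbers of tokens in the classes are independent Poisson variables with means at most $\bar\mu_1,\dots,\bar\mu_n$. Add one token of class $k$. Rank the tokens by the ordering, breaking ties uniformly at random. Then the added token is among the first $K$ with probability at least $y_k$.

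*Proof.* We first show that
$$\sum_k\bar\mu_k(y_k-w)^+\le\Psi(w),\qquad 0\le w\le 1.\tag{8}$$
Write $y$ for the level $y_k$ of the class of $(i,s,z)$. By definition,
$$\sum_k\mu_k(y_k-w)^+=(1+\eta)\sum_i\sum_s\frac{S_i'(s)}{m_i'}\int x_i(s,z)\,(1-w/y)^+dz .$$
There are two cases.

- Suppose $w\ge\eta^2$. Class $n$ contributes nothing. In every other class $y<(1+\eta)^2x_i\le bx_i$, so the integrand is at most $(x_i-w/b)^+$. By (6), the expression is at most $(1+\eta)\Psi(w)/b$.
- Suppose $w<\eta^2$. By (6) at $0$, the expression is at most $(1+\eta)K/b$. By (3), $\Psi(w)\ge K(1-\eta^2+2\eta^2\ln\eta)\ge K/(1+\eta)$.

In both cases the expression is at most $(1+\eta)^2\Psi(w)/b$.

The terms $K\eta^4$ contribute to (8) only if $w\le1-\eta$. Their total is then at most $K\eta^2(1-w)\le2\eta\Psi(w)$, by (3). Since $(1+\eta)^3/b+2\eta\le1$, (8) follows.

For a set $J$ of classes, write $\bar\mu(J)=\sum_{k\in J}\bar\mu_k$ and $f(J)=g(\bar\mu(J))$. By (8) and (2), $\sum_{k\in J}\bar\mu_ky_k\le f(J)$. The function $f$ is nondecreasing and submodular, with $f(\emptyset)=0$.

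Edmonds' theorem [13] states the following for such an $f$. If $v\ge0$ and $\sum_{k\in J}v_k\le f(J)$ for all $J$, then there is a random ordering with
$$v_k\le\mathbb E\big[f(J_k\cup\{k\})-f(J_k)\big]\quad\text{for all }k,$$
where $J_k$ is the set of predecessors of $k$. Apply it to $v_k=\bar\mu_ky_k$.

Break ties by independent uniform labels. Removing competitors can only help the added token. So it is among the first $K$ with probability at least
$$\mathbb E\int_0^1g'\big(\bar\mu(J_k)+v\bar\mu_k\big)\,dv=\frac{\mathbb E[f(J_k\cup\{k\})-f(J_k)]}{\bar\mu_k}\ge y_k .\qquad∎$$

**The policy.** The policy works in *steps*. It keeps for each client a counter $a_i$, which is the client's age measured in steps. A step is *normal* if $\sum_i\lambda_{ik}(a_i)\le\bar\mu_k$ for every $k$, and *congested* otherwise. A normal step takes one slot and runs as follows.

1. For each $i$, extend $Z_i(t)$ by independent exponential increments to a unit Poisson process whose first point is $Z_i(t)$. Keep each point $z$ with probability $u_i(a_i,z)$. A kept point is a token with *mark* $z$, in the class of $(i,a_i,z)$.
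2. Rank all tokens as in Lemma 2. The first $K$ win.
3. Suppose client $i$ has exactly one token, of mark $z$ and class $k$, and that it wins. Transmit to $i$ with probability
$$\frac{p_i(z)}{p_i(Z_i(t))}\cdot\frac{y_k\,e^{\lambda_i(a_i)}}{(1+\eta)\,\omega_{ik}}.\tag{9}$$
Here $\omega_{ik}$ is the probability, given the counters, that a lone class-$k$ token of client $i$ wins.

A congested step takes $\lceil N/K\rceil$ slots. The clients are split into groups of at most $K$, and each group gets one slot. In that slot its members follow rules 1 and 3, with every token winning and $\omega_{ik}=1$.

**Lemma 3.** The number (9) is at most $1$. In every step, given the entire past, client $i$ receives a delivery with mark $z$ with density $\nu_i'(a_i,z)/S_i'(a_i)$. Its true channel state at that delivery is at most the mark.

*Proof.* We have $Z_i(t)\le z$ by construction, so the first factor of (9) is at most $1$. Lemma 2 gives $\omega_{ik}\ge y_k$, and (7) gives $e^{\lambda_i(a_i)}\le1+\eta$.

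Client $i$ has exactly one token, at $z$, with density $u_i(a_i,z)e^{-\lambda_i(a_i)}$. Multiply this by $\omega_{ik}$, by (9), and by the success probability $p_i(Z_i(t))$. The product is $p_i(z)x_i(a_i,z)$, as claimed. ∎

Measured in steps, each client is therefore a renewal process with law $\nu_i'$. Its counter is a Markov chain with stationary law $S_i'(\cdot)/m_i'$. The counters of different clients are dependent. The next lemma bounds this dependence uniformly in time.

**Lemma 4.** Start the counters independently, and let $r=5K$. At every step, for all bounded functions $f_i\ge1$,
$$\mathbb E\prod_if_i(a_i)\le\prod_i\big(\mathbb Ef_i(a_i)^r\big)^{1/r}.$$

*Proof.* Condition on the past, and let $\mathcal D$ be the set of clients that receive a delivery in the current step. Let $F_i>0$ depend only on whether $i\in\mathcal D$. We claim that
$$\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^r)^{1/r}.\tag{10}$$
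In a congested step the deliveries are independent, and (10) follows from Jensen's inequality.

In a normal step $|\mathcal D|\le K$. Let $P$ be the law of $\mathcal D$, and let $Q$ be proportional to $P\prod_iF_i$. Put $h_i=P(i\in\mathcal D)\le h\le\frac12$ and $q_i=Q(i\in\mathcal D)$. The function $\Delta(q,v)=q\ln(q/v)-q+v$ is nonnegative and homogeneous of degree one.

Choose a random label that equals each member of $\mathcal D$ with probability $1/K$, and equals $0$ otherwise. The data-processing inequality for this label gives
$$\mathrm{KL}(Q\|P)\ge\sum_i\Delta(q_i/K,h_i/K)=\frac1K\sum_i\Delta(q_i,h_i).$$
We have $\Delta(q_i,h_i)\ge(q_i-h_i)^2/2$ and $\Delta(1-q_i,1-h_i)\le(q_i-h_i)^2/(1-h_i)$. So the binary divergence $d_i=\Delta(q_i,h_i)+\Delta(1-q_i,1-h_i)$ is at most $5\Delta(q_i,h_i)$. Consequently
$$\ln\mathbb E\prod_iF_i=\sum_i\mathbb E_Q\ln F_i-\mathrm{KL}(Q\|P)\le\frac1r\sum_i\big(\mathbb E_Q\ln F_i^r-d_i\big)\le\frac1r\sum_i\ln\mathbb EF_i^r .$$
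The last inequality is the Gibbs variational principle. This proves (10).

Let $P_i$ be the transition kernel of counter $i$. By Lemma 3 and (10), moving back one step and replacing each $f_i$ by $(P_if_i^r)^{1/r}$ cannot decrease the expected product. Repeat this until the initial step, and then use independence and Jensen's inequality. ∎

**Lemma 5.** The vector of counters has a unique stationary law. Under it, a step is congested with probability at most $M^{-10}$.

*Proof.* Start the counters independently from their stationary laws. Each marginal then remains stationary. Apply Lemma 4 with $f_i=\exp(\eta\lambda_{ik}/(r\beta))$. By (7) and convexity,
$$\mathbb Ef_i^r\le\exp\big((e^\eta-1)\,\mathbb E\lambda_{ik}(a_i)/\beta\big)\le\exp\big(\eta(1+\eta)\,\mathbb E\lambda_{ik}(a_i)/\beta\big).$$
Markov's inequality gives
$$\mathbb P\Big(\sum_i\lambda_{ik}(a_i)>\bar\mu_k\Big)\le\exp\Big(-\frac{K\eta^5}{r\beta}\Big)=M^{-1/\eta}.$$
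Hence each step is congested with probability at most $\eta^{-2}M^{-1/\eta}\le M^{-10}$.

The state space is countable and the marginals are fixed, so the time averages of the joint law are tight. Any limit point is stationary and satisfies the same bound.

For uniqueness, note that each client's delivery probability is positive at all large counter values. From any state, with positive probability, nothing is delivered for a long time and then clients $1,\dots,N$ are served alone, in order. Thus one state is reachable from all others. ∎

**Theorem 1.** Let $\delta\in(0,1]$ and $M\ge2$. Let the laws of $(D_i,\zeta_i)$ form an admissible family with $\|D_i\|_3\le M$. There is a policy whose delivery variables $(\hat D_i,\hat\zeta_i)$ can be coupled with $(D_i,\zeta_i)$, for every $i$, so that
$$\hat\zeta_i\le\zeta_i,\qquad \big\|\hat D_i-(1+\delta)D_i\big\|_2\le Cp_*^{-1}\delta^{-8}\ln M .$$

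*Proof.* Run the policy with its stationary sequence of steps. Steps have bounded length, so length-biasing the step at the origin and choosing a uniform slot in it gives a steady state in slots. This does not change the law seen at a delivery.

By Lemma 3, the number of steps between deliveries to client $i$, together with the mark, has the law of $(D_i',\zeta_i)$. Moreover $\hat\zeta_i\le\zeta_i$. By construction,
$$\|D_i'-(1+\delta)D_i\|_2\le 3/h+1,\qquad \|D_i'\|_3\le3M+4/h .$$

Let $X$ count the congested steps from one delivery to the next, both ends included. Condition (4) at $w=0$ gives $N/M\le\sum_i1/m_i\le K$. So a congested step takes at most $2M$ slots, and $0\le\hat D_i-D_i'\le2MX$.

Each step is counted in at most two cycles, so Lemma 5 gives $\mathbb EX\le2m_i'M^{-10}$. Also $X\le2D_i'$. By the Cauchy–Schwarz inequality,
$$\mathbb EX^2\le(\mathbb EX\cdot\mathbb EX^3)^{1/2}\le4M^{-5}\|D_i'\|_3^2 .$$
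Thus $\|\hat D_i-D_i'\|_2\le4M^{-3/2}(3M+4/h)\le C/h$. The triangle inequality and the definition of $h$ complete the proof. ∎

## VI. Bounds on Any Policy

**Theorem 2.** The delivery laws of every steady-state policy form an admissible family.

*Proof.* Where $p_i(z)>0$, (1) shows that transmissions to client $i$ at age $s$ and state $z$ have density $\nu_i(s,z)/(m_ip_i(z))$. At most $K$ transmissions are made per slot, which gives (4) at $w=0$.

For $w>0$, let $A_i(s)=\{z:\nu_i(s,z)/p_i(z)>wS_i(s)\}$ and $\Lambda_t=\sum_i|A_i(s_i(t))|$. By (1) and the case $w=0$, $\mathbb E\Lambda_t\le K/w<\infty$.

Given the past, the events $Z_i(t)\in A_i(s_i(t))$ are independent. For any set $A$, we have $\int_Ae^{-z}dz\le1-e^{-|A|}$. So the number of these events that occur is stochastically at most $\mathrm{Poisson}(\Lambda_t)$. The conditional expected number of transmissions to such clients is therefore at most $g(\Lambda_t)\le\Psi(w)+w\Lambda_t$.

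Take expectations and use (1):
$$\sum_i\frac1{m_i}\sum_s\int_{A_i(s)}\Big(\frac{\nu_i(s,z)}{p_i(z)}-wS_i(s)\Big)dz\le\Psi(w).$$
This is (4). ∎

Let $\mathcal R$ be the set of vectors $(m_i,\sigma_i)_{i\le N}$ of means and standard deviations of admissible families. For this region no third-moment assumption is needed.

**Theorem 3.** The means and standard deviations of every steady-state policy lie in $\mathcal R$. Conversely, let $(m_i,\sigma_i)_i\in\mathcal R$ with $m_i+\sigma_i\le M$, where $M\ge2$, and let $\delta\in(0,1]$. Then some policy satisfies, for every $i$,
$$\mathbb E\hat D_i\le(1+\delta)m_i+L,\qquad \sqrt{\operatorname{var}\hat D_i}\le(1+\delta)\sigma_i+L,\qquad L=Cp_*^{-1}\delta^{-8}\ln M .$$

*Proof.* The first statement is Theorem 2. For the second, we shorten the tail of each law and apply Theorem 1.

Drop the index $i$. Let $U=\lceil M^3\rceil$ and $\tau=\mathbb P(D>U)\le M^2/U^2$. Define
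$$\nu^\circ(jU+s,z)=\tau^j\nu(s,z),\qquad j\ge0,\quad 1\le s\le U .$$
Then $S^\circ(jU+s)=\tau^jS(s)$. Hence $B^\circ\le B/(1-\tau)$ and $m^\circ=\mathbb E\min(D,U)/(1-\tau)\le m+1$.

Since $\mathbb E(D-U)^+\le M^2/(4U)\le1/8$, we have $(1-\tau)(m^\circ+1)\ge m$. Shifting by one slot leaves $B^\circ$ unchanged. So the laws of $(D^\circ+1,\zeta^\circ)$ again form an admissible family.

Conditioning on whether $D^\circ>U$,
$$(1-\tau)\,\mathbb E(D^\circ-m)^2=\mathbb E[(D-m)^2;D\le U]+\tau\big(U^2+2U(m^\circ-m)\big).$$
Now $\tau(U-m)^2\le\mathbb E[(D-m)^2;D>U]$, so the right side is at most $\sigma^2+2\tau Um^\circ\le\sigma^2+3$. It follows that $\operatorname{var}D^\circ\le\sigma^2+4$. The geometric tail gives $\|D^\circ+1\|_3\le3U\le M^6$. Apply Theorem 1 with $M^6$ in place of $M$. ∎

When the means are fixed, $B_i(w)$ is convex in $\nu_i$ and the variance is linear. So minimizing any weighted sum of variances subject to (4) is a convex program.

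## VII. Optimal Trade-Offs in Closed Form

### A. ON-OFF links

Let $p_i(z)=\mathbf 1\{z\le\alpha_i\}$, so that link $i$ is ON with probability $1-e^{-\alpha_i}$. Assume $\alpha=\max_i\alpha_i<1$. The load is $\rho=\sum_i1/m_i$. By (5), every policy has $\rho\le g(\sum_i\alpha_i)<K$. Put $\ell=g^{-1}(\rho)$ and
$$V(\rho)=\frac2\rho\int_0^\ell\frac{\lambda}{g(\lambda)}\,d\lambda-\frac{\ell^2}{\rho^2}.$$

**Theorem 4.**

1. Every steady-state policy satisfies
$$\sum_i\frac{\alpha_i^2\operatorname{var}(D_i)}{\rho\, m_i}\ge(1-\alpha)^2V(\rho).$$
2. Let target means $m_i$ satisfy $\rho<K$ and $\alpha_im_i\ge\ell/\rho$ for all $i$. Suppose $\delta:=(\alpha\ln(3\max_im_i))^{1/9}\le1$. Then some policy gives every client mean $(1+O(\delta))m_i$ and variance $(1+O(\delta))V(\rho)/\alpha_i^2$, with absolute implied constants.

*Proof.* Let $t_0=-\ell/\rho$. Let $\psi_*$ solve $\psi_*'=-g(\psi_*)$ with $\psi_*(t_0)=\ell$. Define $Y_*\ge t_0$ by $\mathbb P(Y_*>t)=g(\psi_*(t))/\rho$. Then $\rho\,\mathbb E(Y_*-t)^+=\psi_*(t)$ for $t\ge t_0$. Hence $\mathbb EY_*=0$, and
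$$\mathbb EY_*^2=\frac2\rho\int_{t_0}^\infty\psi_*(t)\,dt-t_0^2=V(\rho).$$

For the first statement, let $Y$ be the mixture of the variables $\alpha_i(D_i-m_i)/(1-\alpha)$ with weights $1/(\rho m_i)$. Put $\psi(t)=\rho\,\mathbb E(Y-t)^+$ and $v(t)=\rho\,\mathbb P(Y>t)$, so that $v=-\psi'$ almost everywhere.

Apply (5) with $A_i(s)=(0,\alpha_i]$ if $\alpha_i(s-m_i)>(1-\alpha)t$, and $A_i(s)=\emptyset$ otherwise. If any such $s\le D_i$ exists, there are at most $D_i-m_i-(1-\alpha)t/\alpha_i+1$ of them. Hence
$$v\le g\big((1-\alpha)\psi+\alpha v\big).$$
Since $g(\lambda)\le\lambda$, this gives $v\le\psi$, and then $-\psi'\le g(\psi)$.

Because $\mathbb EY=0$, we have $\psi(t_0)\ge\ell$. The function $g$ is Lipschitz, so comparison of differential inequalities gives $\psi\ge\psi_*$ on $[t_0,\infty)$. For a centered variable,
$$\mathbb EY^2=2\int\big(\mathbb E(Y-t)^+-(-t)^+\big)\,dt .$$
The integrand is nonnegative, and for $Y_*$ it vanishes below $t_0$. Thus $\mathbb EY^2\ge V(\rho)$, as required.

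For the second statement, take $D_i=m_i+Y_*/\alpha_i$, which is positive almost surely. Let $\zeta_i$ be independent and uniform on $(0,\alpha_i)$. The hazard rate of $Y_*$ is $g'(\psi_*(t))$. Substituting $\lambda=\psi_*(t)$ and using (2),
$$B_i(w)=\frac1\rho\int_0^\ell(g'(\lambda)-w)^+d\lambda\le\frac{\Psi(w)}\rho .$$
By Lemma 1, the laws of $(\lceil D_i\rceil,\zeta_i)$ are admissible.

A nonnegative variable with nondecreasing hazard rate and mean $m$ has third moment at most $6m^3$ [18]. So Theorem 1 applies with $M=3\max_im_i$, and its error, including rounding, is $O(\delta/\alpha)$. This is a relative error $O(\delta)$ in the mean, because $m_i\ge1/\alpha_i$. It is a relative error $O(\delta)$ in the standard deviation, because $Y_*$ has density at most $1$ and hence $V(\rho)\ge1/12$. ∎

For identical clients with equal means, the condition $\alpha_im_i\ge\ell/\rho$ reads $\rho\le g(N\alpha)$, and so holds at every achievable load. For $K=1$,
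$$V(\rho)=\frac{2\,\mathrm{Li}_2(\rho)}{\rho}-\frac{(1-\rho)\ln^2(1-\rho)}{\rho^2},\qquad \mathrm{Li}_2(\rho)=\sum_{j\ge1}\frac{\rho^j}{j^2}.$$
This tends to $1$ as $\rho\to0$ and to $\pi^2/3$ as $\rho\to1$. Under Whittle's relaxation, each client could sleep and then take its first ON slot. For small $\alpha$ that gives the value $1$ at every load.

### B. Rayleigh fading

Let $K=1$ and $p_i\equiv1$. State $Z$ corresponds to the unit exponential gain $G=-\ln(1-e^{-Z})$, which satisfies
$$\ln(1/Z)\le G\le\ln(1+1/Z).\tag{11}$$
A packet sent at gain $G$ carries $\ln(1+\Gamma G)$ nats, where $\Gamma>0$ is fixed. Let $T$ be the mean number of nats per slot, and let $c_0=\gamma+\frac12\ln(2\pi/e)$.

**Theorem 5.**

1. For any $N$ and $\sigma>0$, every steady-state policy with $\operatorname{var}(D_i)\le\sigma^2$ for all $i$ has
$$T\le\ln\big(1+\Gamma(\ln\sigma+c_0+5/\sigma)\big).$$
2. Consider a sequence of networks and target means with $\sum_i1/m_i=1$, $\sigma\to\infty$, $\min_im_i/\sigma\to\infty$ and $\sigma\ge\ln^2\max_im_i$. There are policies with means $(1+o(1))m_i$, variances $(1+o(1))\sigma^2$, and
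$$T\ge\ln\big(1+\Gamma(\ln\sigma+c_0-o(1))\big).$$

*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. The hazard rate $H=\varphi/\bar\Phi$ is increasing, and $H(y)\le1+y^+$.

For the first statement, consider one slot in steady state. If client $i$ is served, let $Y=(s_i-m_i)/\sigma$, and let $Z$ and $G$ be its state and gain. In an idle slot put $Y=0$, $Z=\infty$ and $G=0$. Set $\kappa=H(Y)/\sigma$. Then $\mathbb EY^2\le1$ and $\|\kappa\|_2\le2/\sigma$.

Write $\kappa_i(s)=H((s-m_i)/\sigma)/\sigma$. Bounding a sum of increasing terms by an integral plus the last term,
$$W:=\sum_i\frac1{m_i}\,\mathbb E\sum_{s\le D_i}\kappa_i(s)\le\mathbb E\big[-\ln\bar\Phi(Y)+\kappa\big].$$
Apply (5) with $A_i(s)=(0,t\kappa_i(s)]$. This gives $\mathbb P(Z/\kappa\le t)\le1-e^{-Wt}$ for all $t>0$. So we can couple a unit exponential $\xi$ such that $Z\ge\kappa\xi/W$. By (11) and $\ln x\le x-1$,
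$$G\le\ln(W+\kappa\xi)-\ln\kappa-\ln\xi\le W+\kappa\xi-1-\ln\kappa-\ln\xi .$$
Now $-\ln\kappa=\ln\sigma+\frac12\ln(2\pi)+Y^2/2+\ln\bar\Phi(Y)$, and $\mathbb E[-\ln\xi]=\gamma$. On taking expectations the terms in $\ln\bar\Phi$ cancel, leaving
$$\mathbb EG\le\ln\sigma+c_0+\mathbb E[\kappa(1+\xi)]\le\ln\sigma+c_0+5/\sigma .$$
Jensen's inequality gives the bound on $T$.

For the second statement, let $Y$ be a standard normal variable conditioned to exceed $1-\min_im_i/\sigma$. With an independent unit exponential $\xi$, take
$$D_i=m_i+\sigma(Y-\mathbb EY),\qquad \zeta_i=\xi H(Y)/\sigma .$$
Eventually $\mathbb EY<1$, so $D_i>0$. Let $\kappa(t)$ be the hazard rate of $D_i$, so that $\zeta_i=\xi\kappa(D_i)$. On its support the joint density is $S_i(t)e^{-z/\kappa(t)}$. Therefore
$$B_i(w)=\int S_i(t)\kappa(t)\,dt\cdot\int_0^\infty(e^{-v}-w)^+dv=\Psi(w).$$
By Lemma 1, the rounded family is admissible.

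Apply Theorem 1 with $M=2\max_im_i$ and $\delta=1/\ln^2\sigma$. The error is $O(\sqrt\sigma\ln^{16}\sigma)=o(\delta\sigma)$. So the means are $(1+O(\delta))m_i$ and the variances are $(1+o(1))\sigma^2$.

By (11) and $\hat\zeta_i\le\zeta_i$, the gain at a delivery is at least $(\ln\sigma+X)^+$, where $X=-\ln H(Y)-\ln\xi$. The second moment of $X$ is bounded, and
$$\mathbb EX\to\tfrac12\ln(2\pi e)-1+\gamma=c_0 .$$
Let $F(x)=\ln(1+\Gamma(\ln\sigma+x)^+)$. Use Taylor's theorem for $x\ge-\frac12\ln\sigma$, and $F\ge0$ below that point. For all $x$ this gives
$$F(x)\ge F(0)+F'(0)x-4(1+F(0))\,x^2/\ln^2\sigma .$$
Since $F(0)=O(\ln\ln\sigma)$, we obtain $T\ge(1-O(\delta))\,\mathbb EF(X)\ge F(c_0)-o(1/\ln\sigma)$. This is equivalent to the stated bound. ∎

For comparison, serving the best of the $d$ oldest clients gives mean gain $\ln d+\gamma+o(1)$ and variance $d^2-d$. In the range of Theorem 5, its variance at the same throughput is asymptotically $2\pi/e\approx2.31$ times the optimum.

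## VIII. Concluding Remarks

Under observed, independent fading, condition (4) describes the achievable inter-delivery distributions up to a small stretch and a logarithmic error. Some error is unavoidable. For $K=1$ and $p_i\equiv1$, constant inter-delivery times $2$, $3$ and $6$ with unit exponential $\zeta_i$ are admissible, yet periods $2$ and $3$ must collide. The constant in Theorem 1 is large and has not been optimized, so its practical content is asymptotic.

The optimal laws suggest the indices $\alpha_i(s_i-m_i)$ for ON-OFF links and $H((s_i-m_i)/\sigma)/Z_i$ for Rayleigh fading. We have not proved that these indices work without the thinning in (9). Fading that is correlated over time is also left open.

## References

[1] R. Singh, X. Guo and P. R. Kumar, "Index policies for optimal mean-variance trade-off of inter-delivery times in real-time sensor networks," *IEEE INFOCOM*, 2015. arXiv:1501.06446.

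[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] R. Li, B. Li and A. Eryilmaz, "Throughput-optimal wireless scheduling with regulated inter-service times," *IEEE INFOCOM*, 2013.

[4] B. Li, R. Li and A. Eryilmaz, "Throughput-optimal scheduling design with regular service guarantees in wireless networks," *IEEE/ACM Trans. Netw.*, 2015. arXiv:1405.0625.

[5] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella and C. Kam, "A theory of second-order wireless network optimization and its application on AoI," *IEEE INFOCOM*, 2022.

[6] L. Wang and I-H. Hou, "TSDM: a scheduling policy for joint throughput-AoI optimization in multichannel wireless networks," arXiv:2608.05348, 2026.

[7] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," *IEEE ICC*, 1995.

[8] S. S. Kulkarni and C. Rosenberg, "Opportunistic scheduling policies for wireless systems with short term fairness constraints," *IEEE GLOBECOM*, 2003.

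[9] M. Sharif and B. Hassibi, "Delay considerations for opportunistic scheduling in broadcast fading channels," *IEEE Trans. Wireless Commun.*, 2007.

[10] K. C. Border, "Implementation of reduced form auctions: a geometric approach," *Econometrica*, 1991.

[11] S. Alaei, H. Fu, N. Haghpanah, J. Hartline and A. Malekian, "Bayesian optimal auctions via multi- to single-agent reduction," *ACM EC*, 2012.

[12] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[14] S. Alaei, "Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[15] E. Carlen, E. H. Lieb and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, 2006.

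[16] E. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[17] S. Starr, "Thermodynamic limit for the Mallows model on $S_n$," *J. Math. Phys.*, 2009.

[18] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, 1975.
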